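# Learning the Best Symmetric Policy for a Team of Boundedly Asymmetric Agents: A Sample Bound per Agent That Is Independent of Team Size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we prove that symmetry continues to make learning cheap when the agents of a team are only approximately alike.

We consider $n$ agents acting for $H$ steps. Their interaction rule is known. It is symmetric, as are the start distribution and the payoff, which lies in $[0,1]$. No continuity or weak interaction is assumed. The agents respond independently to finitely many local contexts, each with its own unknown probabilities. Corresponding probabilities of two agents differ by a factor of at most $e^{\varepsilon}$, and the learner may sample any agent in any context.

The main theorem says that a policy within $\rho$ of the best *symmetric* policy can be learned from

$$e^{O(H\varepsilon^2)}\cdot\mathrm{poly}(H,d,1/\rho)$$

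samples per agent, where $d$ is the number of probabilities describing one agent. The bound does not involve $n$. It holds for every $\varepsilon$ and every $\rho>0$, so the asymmetry leaves no additive error. The argument has four parts.

1. Shuffle the agents (MDP II), and prove that no symmetric policy changes value.
2. Make the agents identical by giving each an independent hidden type (MDP III).
   - (a) Compare shuffled and identical agents under arbitrary feedback.
   - (b) Deduce that the value of a symmetric policy changes by $O(H\varepsilon^2)$, whatever the numbers of agents, states and actions (Theorem 1).
3. Estimate each agent separately (MDP IV).
   - (a) Move all the estimation error into a random subteam of nearly identical agents.
   - (b) Apply 2(a) to that subteam to obtain the main theorem (Theorem 2).
4. Prove that exponential dependence on $H\varepsilon^2$ is necessary in the worst case, until it reaches order $n$ (Theorem 3).

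Zinkevich and Balch (2001a) proved that symmetric MDPs have symmetric optimal policies. In (Zinkevich & Balch, 2001b) they bounded the loss of a symmetric policy in an asymmetric MDP. That bound, like those for approximate homomorphisms (Ravindran & Barto, 2004; Taylor et al., 2008), is of first order in the asymmetry of the *joint* transition function, which can grow with $n$. Section 5 shows that no bound against the unrestricted optimum can be small uniformly in $n$. This is why we compare with the best symmetric policy.

Mean-field methods treat large heterogeneous populations under continuity assumptions (Mondal et al., 2022; Yardim & He, 2024; Cont & Hu, 2025). Yardim and He learn equilibria from trajectories, and their guarantee retains a bias of first order in the asymmetry.

The closest mathematics concerns shuffled samples without feedback (Han & Niles-Weed, 2026a, 2026b; Liang & Han, 2025). Theorem 1 for contexts fixed in advance follows from that work, and our Lemma 2 adapts one of its proofs.

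Feedback can be removed by drawing each agent's response to every context beforehand, but this multiplies the error in Theorem 1 by the number of contexts. The same device reduces our learning problem to learning a Poisson multinomial distribution. The theorem of Diakonikolas et al. (2016) then gives a bound that is independent of $n$ and needs no assumption on asymmetry. That bound is doubly exponential in the horizon and the number of contexts, whereas ours is polynomial whenever $H\varepsilon^2$ is bounded.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## 2 MDP II: Shuffled Agents

What can a symmetric policy know about a team? It can be designed for the collection of agents at hand, but it cannot be told which agent is which. We first make this precise.

**Definition 1** *A **team MDP** (MDP I) has finite sets $\mathcal S$ and $\mathcal A$ of joint states and actions, on which the permutations of the $n$ agents act, and finite sets $\mathcal C$ and $\mathcal X$ of contexts and outcomes. When action $a$ is taken in state $s$, agent $i$ is in context $c_i(s,a)$. The agents independently produce outcomes $x_i\sim p_i(\cdot\mid c_i(s,a))$, and the next state is drawn from $T_0(\cdot\mid s,a,x)$. The start distribution is invariant under permutations, and for every permutation $\pi$,*

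$$c_{\pi(i)}(\pi s,\pi a)=c_i(s,a),\qquad T_0(\pi s'\mid \pi s,\pi a,\pi x)=T_0(s'\mid s,a,x).$$

*A history $h$ lists states, actions and outcomes. The **payoff** is any permutation-invariant function $U(h)\in[0,1]$ of the $H$-step history, and $V^I_\sigma$ is its expectation under the policy $\sigma$. Policies may be randomized and depend on the history. A policy is **symmetric** if $\sigma(\pi a\mid\pi h)=\sigma(a\mid h)$.*

Decentralized policies in which all agents run the same program on their own observations are symmetric, provided observations are assigned symmetrically. Put $d=|\mathcal C||\mathcal X|$.

**Definition 2** *The team is **$\varepsilon$-asymmetric** if $p_j(x\mid c)\le e^\varepsilon p_k(x\mid c)$ for all $j,k,c,x$. We write*

$$\beta=H\varepsilon^2,\qquad \Delta=\max_{j,k,c}\chi^2\big(p_j(\cdot\mid c)\,\|\,p_k(\cdot\mid c)\big),$$

*where $\chi^2(p\|q)=\sum_x(p-q)^2/q$.*

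We will also need agents that have memory. A **path** is a sequence $\omega=(c_1,x_1,\dots,c_t,x_t)$ with $t\le H$, and it is **complete** if $t=H$.

**Definition 3** *A **law of mass $\alpha$** is a nonnegative function $g$ on paths such that $g(\emptyset)=\alpha$ and $\sum_xg(\omega cx)=g(\omega)$ for every incomplete $\omega$ and every $c$. The mass is 1 unless stated otherwise. For a function $f$ on complete paths, define*

$$\Lambda(f)=\max_{c_1}\sum_{x_1}\cdots\max_{c_H}\sum_{x_H}f(c_1,x_1,\dots,c_H,x_H).$$

An agent with law $g$ and past $\omega$ answers context $c$ with outcome $x$ with probability $g(\omega cx)/g(\omega)$. Agent $j$ of MDP I has the law $\ell_j(\omega)=\prod_tp_j(x_t\mid c_t)$.

The functional $\Lambda$ is monotone, subadditive and positively homogeneous. If $g$ has mass $\alpha$, then $\Lambda(f\pm g)=\Lambda(f)\pm\alpha$. By backward induction, if $g$ has mass 1, then $\Lambda(gF)$ is the largest expectation of $F$ that can be obtained by choosing that agent's contexts adaptively. Quotients $0/0$ are read as $0$.

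In an $\varepsilon$-asymmetric team, for every real $r$ with $|r|\ge1$,

$$\sum_xp_k(x\mid c)\Big(\frac{p_j(x\mid c)}{p_k(x\mid c)}\Big)^r\le e^{r^2\varepsilon^2},\qquad\text{and hence}\qquad \Lambda\big(\ell_k(\ell_j/\ell_k)^r\big)\le e^{r^2\beta}.\tag{1}$$

Here the sums run over the common support. To see (1), let $Y=\log(p_j/p_k)\in[-\varepsilon,\varepsilon]$ under $p_k$. Hoeffding's lemma gives $\mathbb Ee^{rY}\le\exp(r\mathbb EY+r^2\varepsilon^2/2)$. Since $\mathbb Ee^Y=1$, this and Jensen's inequality give $-\varepsilon^2/2\le\mathbb EY\le0$, and (1) follows. Taking $r=-1$ shows that $\Delta\le e^{\varepsilon^2}-1$.

A **controller** for $m$ agents is any randomized rule that chooses their $m$ contexts at each step from all earlier contexts and outcomes. For complete paths $\boldsymbol\omega=(\omega_1,\dots,\omega_m)$, let $\tau(\boldsymbol\omega)$ be the probability that it chooses the contexts in $\boldsymbol\omega$ when fed the outcomes in $\boldsymbol\omega$. For laws $\nu=(\nu_1,\dots,\nu_m)$ and a law $q$, define the distributions

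$$P^\tau[\nu](\boldsymbol\omega)=\frac{\tau(\boldsymbol\omega)}{m!}\sum_\pi\prod_i\nu_{\pi(i)}(\omega_i),\qquad Q^\tau[q](\boldsymbol\omega)=\tau(\boldsymbol\omega)\prod_iq(\omega_i).$$

The first describes agents placed in a hidden uniformly random order, and the second describes identical agents. MDP II is MDP I with its agents shuffled in this way.

**Lemma 1** *For every symmetric policy there are a controller $\tau$ and a function $F$ with values in $[0,1]$ such that, whatever laws $\nu_1,\dots,\nu_n$ the agents follow, the expected payoff is the expectation of $F$ under $P^\tau[\nu]$.*

**Proof:** A history has probability $\kappa(h)\prod_i\nu_i(\omega_i(h))$, where $\kappa$ collects the factors from the start distribution, the policy and $T_0$. Relabeling $h$ permutes its paths and preserves $\kappa$ and $U$. Therefore

$$\sum_hU(h)\kappa(h)\prod_i\nu_{\pi(i)}(\omega_i(h))$$

does not depend on $\pi$. Average over $\pi$ and group the histories by their paths. The sum of $\kappa$ over a group is $\tau(\boldsymbol\omega)$ for the controller that simulates the policy and the state. Let $F$ be the $\kappa$-weighted mean of $U$ over the group. ■

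Mixing any policy uniformly over its relabelings gives a symmetric policy with the same value in MDP II. So the best symmetric policy is also the best of all policies that are not told which agent is which.

## 3 MDP III: Identical Agents

Which team of identical agents should replace the shuffled one? Averaging the transition probabilities forgets that an agent's peculiarities persist over time, and Section 5 shows that this can be costly. We average whole laws instead.

In MDP III, every agent follows $\bar\ell=\frac1n\sum_j\ell_j$. Equivalently, each agent independently draws a hidden type $j$ at the start and keeps it. Appending to the state each agent's posterior over its own type makes this a fully observed, exactly symmetric MDP.

The ratio $P^\tau/Q^\tau$ is a permanent, so we begin with a bound on permanents. Let $J$ be the $m\times m$ matrix with all entries $1/m$. For a real $m\times m$ matrix $Z$, put

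$$|Z|_*^2=(\mathbf 1^\top Z\mathbf 1)^2+\|Z\mathbf 1\|_2^2+\|Z^\top\mathbf 1\|_2^2+\|Z\|_F^2.$$

The next proof is the argument of Han and Niles-Weed (2026b, Theorem 1.2), extended to matrices whose row and column sums need not vanish.

**Lemma 2** *If $J+Z$ has nonnegative entries and $L=\frac{m^m}{m!}\operatorname{per}(J+Z)$, then*

$$(1-L)_+\le|\mathbf 1^\top Z\mathbf 1|+C|Z|_*^2.$$

**Proof:** Let $z_k$ be the sum of the permanents of the $k\times k$ submatrices of $Z$. Expanding the permanent gives

$$L=1+\mathbf 1^\top Z\mathbf 1+\sum_{k=2}^m\frac{m^k(m-k)!}{m!}\,z_k,\qquad \frac{m^k(m-k)!}{m!}\le e^k.$$

Fix $k\ge2$. Let $X,Y\in\{0,1\}^m$ have independent entries of mean $p$. Then $\mathbb E(X^\top ZY)^k$ is a polynomial in $p$ of degree at most $2k$, and its coefficient of $p^{2k}$ is $k!\,z_k$. With $\xi=X-p\mathbf 1$ and $\zeta=Y-p\mathbf 1$,

$$X^\top ZY=p^2\mathbf 1^\top Z\mathbf 1+p\,\xi^\top Z\mathbf 1+p\,\mathbf 1^\top Z\zeta+\xi^\top Z\zeta.$$

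Symmetrization and Khintchine's inequality give $\|v^\top\xi\|_{L^k}\le\sqrt k\,\|v\|_2$. Using this twice, with Minkowski's inequality in between, gives $\|\xi^\top Z\zeta\|_{L^k}\le k\|Z\|_F$. So the polynomial is bounded in absolute value by $(2k|Z|_*)^k$ on $[0,1]$.

By Chebyshev's extremal theorem, its coefficient of $p^{2k}$ is at most $16^k$ times this bound. Hence $|z_k|\le(32e|Z|_*)^k$, and the $k$th term of $L$ is at most $(240|Z|_*)^k$ in absolute value.

If $|Z|_*\le1/480$, sum the geometric series. Otherwise $L\ge0$ gives $(1-L)_+\le1\le480^2|Z|_*^2$. ■

Lemma 2 holds for each realization separately. To use it under feedback, we only need the second moments of the four parts of $|Z|_*$.

**Lemma 3** *Let $\nu_1,\dots,\nu_m$ and $q$ be laws, with each $\nu_j$ vanishing wherever $q$ does. Put $\bar\nu=\frac1m\sum_j\nu_j$ and*

$$a=\Lambda\Big(\frac1m\sum_j\frac{(\nu_j-q)^2}{q}\Big),\qquad b=m\,\Lambda\Big(\frac{(\bar\nu-q)^2}{q}\Big).$$

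*Then for every controller $\tau$, the total variation distance satisfies*

$$\mathrm{TV}(P^\tau[\nu],Q^\tau[q])\le C(a+\sqrt b).$$

**Proof:** Work under $Q^\tau[q]$, and define

$$Z_{ij}=\frac{\nu_j(\omega_i)-q(\omega_i)}{m\,q(\omega_i)}.$$

The factor $\tau$ cancels in $P^\tau[\nu]/Q^\tau[q]$, so this ratio is the quantity $L$ of Lemma 2. The distance to be bounded is $\mathbb E(1-L)_+$.

For every function $F$ and agent $i$, we have $\mathbb EF(\omega_i)\le\Lambda(qF)$. Summing over the rows of $Z$ gives

$$\mathbb E\|Z\|_F^2\le a,\qquad \mathbb E\|Z\mathbf 1\|_2^2\le b.$$

Evaluated on the first $t$ steps of the paths, each row of $Z$ is a martingale in $t$ that starts at zero. Given the past and the current contexts, different rows have independent increments of mean zero. So entries from different rows are uncorrelated, although the rows may be far from independent. It follows that

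$$\mathbb E\|Z^\top\mathbf 1\|_2^2=\mathbb E\|Z\|_F^2,\qquad \mathbb E(\mathbf 1^\top Z\mathbf 1)^2=\mathbb E\|Z\mathbf 1\|_2^2.$$

Lemma 2 now gives $\mathbb E(1-L)_+\le\sqrt b+C(a+b)$. This proves the claim when $b\le1$, and the claim is trivial when $b>1$. ■

**Theorem 1** *For every team MDP with $\Delta<\infty$ and every symmetric policy $\sigma$,*

$$|V^I_\sigma-V^{III}_\sigma|\le CH\Delta.$$

*In an $\varepsilon$-asymmetric team the difference is at most $CH\varepsilon^2$. Suppose instead that values are $\gamma$-discounted sums of an invariant reward $R(s,a)$ with range $|R|$, from the same invariant start distribution. Then*

$$|V^I_\sigma-V^{III}_\sigma|\le\frac{C|R|\Delta\gamma}{(1-\gamma)^2}.$$

**Proof:** Apply Lemma 3 with $\nu=\ell$ and $q=\bar\ell$. Then $b=0$ and

$$a=\Lambda\Big(\frac1n\sum_j\frac{\ell_j^2}{\bar\ell}\Big)-1.$$

Each one-step distribution $q'$ of $\bar\ell$ is a mixture of the $p_k(\cdot\mid c)$. By convexity, $\sum_xp_j(x\mid c)^2/q'(x)\le1+\Delta$. Hence $a\le(1+\Delta)^H-1$, which is at most $e^\beta-1$ in an $\varepsilon$-asymmetric team. Since total variation is at most 1, Lemma 1 gives the first two claims.

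For the last claim, the expected rewards at time $t$ differ by at most $C|R|t\Delta$. Multiply by $\gamma^t$ and sum. ■

## 4 MDP IV: Estimated Agents

Can learning avoid the error in Theorem 1? The difficulty is that a bounded number of samples leaves a constant error in the estimate of every agent. The joint transition function of a large team is then estimated very badly. We show that symmetric policies are nevertheless evaluated correctly.

In this section the team is $\varepsilon$-asymmetric. For each agent $j$, context $c$ and step $t\le H$, draw $K$ fresh outcomes, and let $\hat p_{j,t}(\cdot\mid c)$ be their empirical distribution. In MDP IV, agent $j$ uses $\hat p_{j,t}$ at step $t$. Its law is

$$\hat\ell_j(\omega)=\prod_t\hat p_{j,t}(x_t\mid c_t).$$

Because each step has its own samples, $\mathbb E\hat\ell_j=\ell_j$.

The laws $\ell_k$ have a common support, and all functions below vanish outside it. Define

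$$\|f\|^2=\max_k\Lambda(f^2/\ell_k),\qquad \Gamma=1+H\log d.$$

This is a norm, since it is a maximum of weighted Euclidean seminorms. By Cauchy–Schwarz, $\Lambda(|f|)\le\|f\|$.

**Lemma 4** *If $f_1,\dots,f_n$ are independent random functions of mean zero, then*

$$\mathbb E\Big\|\sum_jf_j\Big\|^2\le16\,\Gamma\sum_j\mathbb E\|f_j\|^2.$$

**Proof:** By symmetrization, the left side is at most $4\,\mathbb E\|\sum_js_jf_j\|^2$, where the $s_j$ are independent random signs. Condition on the $f_j$, and let

$$M=\max_\omega\frac{(\sum_js_jf_j(\omega))^2}{\sum_jf_j(\omega)^2}.$$

There are at most $d^H$ complete paths. Hoeffding's inequality gives $\Pr[M>u]\le2d^He^{-u/2}$, so $\mathbb EM\le4\Gamma$. By subadditivity of $\Lambda$, we have $\|\sum_js_jf_j\|^2\le M\sum_j\|f_j\|^2$. ■

**Lemma 5** *If $K\ge8e^\beta Hd$, then $\mathbb E\|\hat\ell_j-\ell_j\|^2\le16e^{3\beta}Hd/K$.*

**Proof:** Let $\eta_t=\max_c\chi^2(\hat p_{j,t}(\cdot\mid c)\|p_j(\cdot\mid c))$. These variables are independent. Bounding the maximum by the sum gives $\mathbb E\eta_t\le d/K$.

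Fix the samples, and run an agent of type $k$ under any rule for choosing contexts. Let $X_t$ and $Y_t$ be the values of $\ell_j/\ell_k$ and $(\hat\ell_j-\ell_j)/\ell_k$ after $t$ steps. Then

$$Y_t-Y_{t-1}=Y_{t-1}\Big(\frac{p_j}{p_k}-1\Big)+(Y_{t-1}+X_{t-1})\frac{\hat p_{j,t}-p_j}{p_k},$$

where the probabilities are evaluated at $(x_t\mid c_t)$. This increment has conditional mean zero. Using $1+2\Delta\le e^{2\varepsilon^2}$ and $p_j\le e^\varepsilon p_k$, we get

$$\mathbb EY_t^2\le e^{2\varepsilon^2}\mathbb EY_{t-1}^2+4e^\varepsilon\eta_t\big(\mathbb EY_{t-1}^2+\mathbb EX_{t-1}^2\big).$$

Also $\mathbb EX_t^2\le(1+\Delta)^t\le e^{2t\varepsilon^2}$. So the quantity $\mathbb EY_t^2+e^{2t\varepsilon^2}$ starts at 1 and grows by a factor of at most $e^{2\varepsilon^2}(1+4e^\varepsilon\eta_t)$ at step $t$. This holds for every $k$ and every rule, and therefore

$$\|\hat\ell_j-\ell_j\|^2\le e^{2\beta}\Big(\prod_t(1+4e^\varepsilon\eta_t)-1\Big).$$

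Take the expectation over the samples. Then use $e^\varepsilon\le2e^\beta$, and $e^u-1\le2u$ for $u\in[0,1]$. ■

We next split each agent in two. Separating the mass that several distributions share from the mass that they do not is the device of (Zinkevich & Balch, 2001b). It also underlies privacy amplification by shuffling (Balle et al., 2019; Feldman et al., 2021), where the shared part conceals a change in one participant. Here it must absorb errors in all the agents at once. Both parts must also be laws, and the next lemma arranges this.

**Lemma 6** *Let $\ell$ be a law, let $0\le f\le\ell$ on complete paths, and let $\Lambda(f)\le\alpha\le1$. Then there is a law $g$ of mass $\alpha$ with $f\le g\le\ell$.*

**Proof:** Extend $f$ to shorter paths by $f(\omega)=\max_c\sum_xf(\omega cx)$. Then $f\le\ell$ everywhere and $f(\emptyset)=\Lambda(f)$.

Set $g(\emptyset)=\alpha$, and suppose that $f(\omega)\le g(\omega)\le\ell(\omega)$. For each $c$,

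$$\sum_xf(\omega cx)\le g(\omega)\le\sum_x\ell(\omega cx).$$

So some convex combination of $f(\omega c\,\cdot)$ and $\ell(\omega c\,\cdot)$ has sum $g(\omega)$. Take it as $g(\omega c\,\cdot)$. ■

**Lemma 7** *Let $\hat\ell_1,\dots,\hat\ell_n$ be any laws that vanish outside the support of the $\ell_j$. Put $\delta_j=\hat\ell_j-\ell_j$ and*

$$D=\frac1n\Big\|\sum_j\delta_j\Big\|^2+\frac\Gamma n\sum_j\|\delta_j\|^2.$$

*For every $r>6$ and every controller $\tau$,*

$$\mathrm{TV}(P^\tau[\ell],P^\tau[\hat\ell])\le Ce^{6r\beta}D^{1/2-3/r}.$$

**Proof:** We may assume $0<D\le1$. Set $\alpha=e^{-r\beta}D^{1/(2r)}\le1$, so that

$$\alpha^re^{r^2\beta}=\sqrt D.\tag{2}$$

The claimed bound is $C\alpha^{-6}\sqrt D$.

*Step 1: splitting the agents.* Let

$$y_j=\Lambda(|\delta_j|),\qquad \alpha_j=\min(1,\alpha+y_j),\qquad f_j=\max\big(\min(\ell_j,\alpha\ell_1),\,-\delta_j\big).$$

Then $0\le f_j\le\ell_j$ and $f_j\le\alpha\ell_1+|\delta_j|$, so $\Lambda(f_j)\le\alpha_j$. Lemma 6 gives a law $g_j$ of mass $\alpha_j$ with $f_j\le g_j\le\ell_j$. Since $g_j\ge-\delta_j$, both

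$$\nu_j=g_j/\alpha_j\qquad\text{and}\qquad\hat\nu_j=(g_j+\delta_j)/\alpha_j$$

are laws. Moreover,

$$\ell_j=\alpha_j\nu_j+(1-\alpha_j)\mu_j,\qquad \hat\ell_j=\alpha_j\hat\nu_j+(1-\alpha_j)\mu_j\tag{3}$$

with the *same* law $\mu_j=(\ell_j-g_j)/(1-\alpha_j)$. If $\alpha_j=1$, the second terms are absent.

*Step 2: the $\nu_j$ are nearly identical.* Let $\phi=g_j-\alpha_j\ell_1$. This is a difference of laws of equal mass, so $\Lambda(|\phi|)=2\Lambda((-\phi)_+)$. Since $g_j\ge\min(\ell_j,\alpha\ell_1)$,

$$(-\phi)_+\le y_j\ell_1+\ell_1\mathbf 1[\ell_j<\alpha\ell_1]\le y_j\ell_1+\alpha^r\ell_1(\ell_j/\ell_1)^{-r}.$$

By (1) and (2), $\Lambda(|\phi|)\le2y_j+2\sqrt D$.

We also have $|\phi|\le\max(\ell_j,\ell_1)$. Fix $k$, and separate the paths according to whether this maximum exceeds $\ell_k/\alpha$. This gives

$$\frac{\phi^2}{\ell_k}\le\frac{|\phi|}{\alpha}+\alpha^{r-2}\ell_k\Big[\Big(\frac{\ell_j}{\ell_k}\Big)^r+\Big(\frac{\ell_1}{\ell_k}\Big)^r\Big].$$

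By (1) and (2) again, $\|\phi\|^2\le\alpha^{-2}(2y_j+4\sqrt D)$. The average of the $y_j$ is at most $\sqrt D$, and $\alpha_j\ge\alpha$. Hence

$$\frac1n\sum_j\|\nu_j-\ell_1\|^2\le6\alpha^{-4}\sqrt D.\tag{4}$$

*Step 3: comparing the subteams.* Form a random set $G$ by including each $j$ independently with probability $\alpha_j$. By (3), $P^\tau[\ell]$ is the mixture over $G$ of shuffled teams that use $\nu_j$ for $j\in G$ and $\mu_j$ for $j\notin G$. The same holds for $P^\tau[\hat\ell]$, with $\hat\nu_j$ in place of $\nu_j$.

Condition on $G$ and on the position of every $j\notin G$. Those agents behave identically in the two teams, so they can be simulated by the controller. What remains is a single controller acting on $m=|G|$ shuffled agents. The paths of the simulated agents enter both joint distributions through the same factor, so summing them out does not change the total variation distance.

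If $m=0$, this distance is zero. Otherwise, put $q=\frac1m\sum_{k\in G}\nu_k$. By convexity and the bound $\nu_k\ge\min(\ell_k,\alpha\ell_1)$,

$$\frac1q\le\frac1m\sum_{k\in G}\Big(\frac1{\ell_k}+\frac1{\alpha\ell_1}\Big)$$

on the common support. Therefore $\Lambda(f^2/q)\le2\|f\|^2/\alpha$ for every $f$. By the triangle inequality and convexity,

$$\sum_{j\in G}\|\nu_j-q\|^2\le4\sum_{j\in G}\|\nu_j-\ell_1\|^2.$$

Apply Lemma 3 to $(\nu_j)_{j\in G}$ and to $(\hat\nu_j)_{j\in G}$, using this same $q$ both times. For the first subteam $b=0$. For the second,

$$b\le\frac{2\|W\|^2}{\alpha m},\qquad\text{where }W=\sum_{j\in G}\frac{\delta_j}{\alpha_j}.$$

The distance between the two subteams is thus at most

$$C\Big[\frac1{\alpha m}\sum_{j\in G}\|\nu_j-\ell_1\|^2+\frac1{\alpha^3m}\sum_{j\in G}\|\delta_j\|^2+\frac{\|W\|}{\sqrt{\alpha m}}\Big].\tag{5}$$

*Step 4: averaging over $G$.* A binomial variable $B$ with parameters $N$ and $\alpha$ satisfies $\mathbb E\frac1{1+B}\le\frac1{(N+1)\alpha}$. Since every $\alpha_j\ge\alpha$,

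$$\mathbb E\frac{\mathbf 1[j\in G]}{m}\le\frac1{n\alpha},\qquad \mathbb E\frac{\mathbf 1[m\ge1]}{m}\le\frac2{n\alpha}.$$

Write $W=\sum_j\delta_j+\sum_j(\mathbf 1[j\in G]/\alpha_j-1)\delta_j$. Applying Lemma 4 to the second sum gives $\mathbb E\|W\|^2\le CnD/\alpha$.

By (4) and Cauchy–Schwarz, the expectation of (5) is at most

$$C\big(\alpha^{-6}\sqrt D+\alpha^{-4}D+\alpha^{-3/2}\sqrt D\big)\le C\alpha^{-6}\sqrt D.$$

Convexity of total variation completes the proof. ■

We can now state the main theorem.

**Theorem 2** *For every $\varepsilon$-asymmetric team MDP, every $K\ge1$ and every $r>6$,*

$$\mathbb E\sup_{\sigma\ \mathrm{symmetric}}|V^I_\sigma-V^{IV}_\sigma|\le Ce^{7rH\varepsilon^2}\Big(\frac{H^2d\log(2d)}{K}\Big)^{1/2-3/r}.$$

*In particular, suppose that*

$$K\ge Ce^{378H\varepsilon^2}H^2d\log(2d)/\rho^3.$$

*Then for any class of symmetric policies, a member that is best in MDP IV is, in expectation, within $\rho$ of the best member in MDP I. The number of samples per agent is $H|\mathcal C|K$, which does not depend on $n$.*

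**Proof:** If $K<8e^\beta Hd$, the right side exceeds 1 for a suitable $C$. Otherwise, the errors $\delta_j=\hat\ell_j-\ell_j$ are independent with mean zero, so Lemmas 4 and 5 give

$$\mathbb ED\le Ce^{3\beta}\Gamma Hd/K.$$

Lemma 7 holds for all controllers at once, including those chosen after the samples are seen. Together with Jensen's inequality, it bounds $\mathbb E\sup_\tau\mathrm{TV}(P^\tau[\ell],P^\tau[\hat\ell])$ by the stated expression. Lemma 1 transfers this bound to values.

For the second claim, take $r=18$. A maximizer in MDP IV loses at most twice the uniform error. ■

Larger values of $r$ bring the exponent of $1/\rho$ arbitrarily close to 2. The same samples serve for every symmetric payoff and interaction rule, because the bound is uniform over controllers.

The theorem also covers a team made of $k$ known kinds of agents, each kind being $\varepsilon$-asymmetric, with no relation between the kinds. For policies that are symmetric within each kind, the error is at most $k$ times the stated bound. To see this, shuffle within kinds as in Lemma 1, and replace one kind at a time while the controller simulates the others.

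## 5 Examples: Limits of the Bounds

Could simpler models or fewer samples do as well? In the examples below, outcomes are $\pm1$, and a coin of *bias* $\theta$ has mean $\theta$. If all biases lie in $[-\theta,\theta]$ with $\theta\le1/2$, the team is $3\theta$-asymmetric. The Kullback–Leibler divergence between coins of bias $\theta$ and $-\theta$ is then at most $3\theta^2$.

**Lemma 8** *Let $n$ be even and $\theta\le1/2$. Let there be one context, in which half of the agents have bias $\theta$ and half have bias $-\theta$.*

*(a) If $H\theta^2\le1$, there is a payoff for which $V^I-V^{III}\ge H\Delta/64$. So the first bound of Theorem 1 has the right order.*

*(b) Let $H=2$ and $\theta\ge2n^{-1/4}$, and replace every $p_j$ by $\frac1n\sum_kp_k$. There is a decision problem in which the optimal policy of this averaged MDP loses at least $1/4$ against the best symmetric policy.*

**Proof:** (a) Let $s=(nH)^{-1/2}$, let $Y$ be $s$ times the sum of all outcomes, and pay $(1+\cos Y)/2$. Write $(\cos s+\mathrm i\theta\sin s)^H=Be^{\mathrm i\psi}$, with $\psi=H\arctan(\theta\tan s)$.

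Then $\mathbb E\cos Y$ equals $B^n$ in MDP I and $B^n\cos^n\psi$ in MDP III. We have $B^n\ge(\cos s)^{nH}\ge1/2$ and $H\theta s\le\psi\le H\theta\tan s<1$. Since $\cos\psi\le e^{-\psi^2/2}$, the values differ by at least

$$(1-e^{-H\theta^2/2})/4\ge H\theta^2/12.$$

Finally, $\Delta=4\theta^2/(1-\theta^2)\le16\theta^2/3$.

(b) Let $Y$ be the sum over agents of the product of the agent's two outcomes. At the start, the team either accepts payoff $1/2$ or bets. A bet pays 1 if $Y>n\theta^2/2$ and 0 otherwise.

The mean of $Y$ is $n\theta^2$ in MDP I and 0 in the averaged MDP. Its variance is at most $n$ in both. By Chebyshev's inequality, the bet is worth at least $3/4$ in MDP I and at most $1/4$ in the averaged MDP, where it is therefore declined. ■

**Theorem 3** *Consider learners that draw at most $N\ge1$ samples from each agent in each context and may return any policy.*

*(a) Let $0<\varepsilon\le1$, $n\ge3600/\varepsilon^2$, and*

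$$k=\min\big\{n,\ \lfloor e^{(H-1)\varepsilon^2/72}/10\rfloor\big\}.$$

*Suppose $N\le k/10^6$. There is a family of $\varepsilon$-asymmetric teams with $d=2(H+1)$ such that every learner, on some member, falls short of the best symmetric policy by at least $1/2$ in expectation.*

*(b) Let $n\ge10^6$ be even and $H=1$. There is a family of $(60/\sqrt n)$-asymmetric teams with $d=4$ such that every learner with $N\le n/10^6$, on some member, falls short of the unrestricted optimum by at least $1/2$ in expectation. On some member, every symmetric policy also falls short of that optimum by at least $1/2$.*

**Proof:** (a) Put $\theta=\varepsilon/3$ and $\theta'=20/\sqrt n\le\theta$. Divide the agents into $k$ groups of sizes $n_u\le2n/k$.

Give each group $u$ a word $w_u\in\{\pm1\}^{H-1}$, so that any two words differ in at least $(H-1)/4$ places. A greedy choice succeeds, because each word excludes at most a fraction $e^{-(H-1)/8}$ of all words. Also give each group an unknown sign $z_u$.

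At step $t<H$ the context is $t$, and agents of group $u$ have bias $\theta w_{u,t}$. At the last step, agent $i$ chooses $a_i=\pm1$, which selects one of two further contexts, and it has bias $\theta'z_ua_i$. Let $Y$ be the sum of the last outcomes. The payoff is $\mathbf 1[Y>10\sqrt n]$.

Consider the symmetric policy in which each agent finds the word best correlated with its own outcomes and plays that group's sign. By Hoeffding's inequality, an agent misidentifies its group with probability at most $ke^{-(H-1)\theta^2/8}\le1/10$. The last outcomes are independent, so $\mathbb EY\ge16\sqrt n$ and $\operatorname{Var}Y\le n$. This policy has value at least $35/36$.

Now draw the signs uniformly. Give the learner the groups, the words, and all $N$ samples for every agent and context. At most $4Nn/k$ samples depend on $z_u$. Given the samples, the signs are independent, with posterior means $\bar z_u$. The quantity $\mathbb E|\bar z_u|$ is the total variation distance between the sample distributions for $z_u=1$ and $z_u=-1$. By Pinsker's inequality,

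$$\mathbb E|\bar z_u|\le\sqrt{2400N/k}\le1/20.$$

The first $H-1$ steps of play reveal nothing more about the signs. Let $B_u$ be the sum of the last actions in group $u$, so that $|B_u|\le n_u$. Then

$$Y=\theta'\sum_u\bar z_uB_u+\theta'\sum_u(z_u-\bar z_u)B_u+Y_0,$$

where $Y_0$ has mean zero and variance at most $n$. Therefore

$$\mathbb E|Y|\le\theta'n/20+\theta'n\sqrt{2/k}+\sqrt n\le2.1\sqrt n.$$

By Markov's inequality, the learner's value averaged over the signs is at most $0.21$.

(b) Keep only the last step, and put each agent in a group of its own. The policy $a_i=z_i$ has value at least $0.99$ by Chebyshev's inequality. The bound of $0.21$ on the learner applies with $k=n$.

Finally, let exactly half of the signs be positive. By Lemma 1, a symmetric policy may be evaluated with the signs shuffled. For any fixed actions, $\sum_iz_{\pi(i)}a_i$ has mean zero and variance at most $2n$. So $\mathbb EY^2\le n+2n\theta'^2\le2n$, and the value is at most $1/50$. ■

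The cap at order $n$ in part (a) is also correct. For every policy, the chain rule bounds the Kullback–Leibler divergence of MDP IV from MDP I by the sum, over agents and steps, of the variables $\eta_t$ from Lemma 5. Pinsker's inequality then gives an expected uniform error of at most $\sqrt{nHd/(2K)}$.

## 6 Conclusion

For $\varepsilon\le1$ and $n\ge3600/\varepsilon^2$, the worst-case number of samples per agent needed to learn the best symmetric policy is

$$\min\big\{n,\ e^{\Theta(H\varepsilon^2)}\big\},$$

up to factors polynomial in $H$, $d$ and the inverse accuracy. The construction in Theorem 3 explains the exponent. One episode can reveal on the order of $H\varepsilon^2$ bits about an agent's identity, so a symmetric policy can sort the team into exponentially many groups. The cost of learning is set by that number of groups, however many agents each group contains.

The constants in the upper and lower exponents do not match. The results concern samples and say nothing about the time needed to optimize in MDP IV. They also assume a known interaction rule, the ability to sample every context, and a start distribution that does not reveal identities. Whether a similar bound holds when the team must reach its contexts by exploration remains open.
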